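# The Price of Fairness in Every Finite Structured Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm treats its users fairly when the $p$-mean of its per-round expected rewards is large for a negative exponent $p=-q$. Sarkar, Dutta and Ray Chowdhury recently found the minimax regret for this objective when the arms are unrelated. We find it for every finite class $\mathcal F$ of non-negative mean-reward functions, up to factors polynomial in $\log|\mathcal F|$ and $\log T$ and an additive $\widetilde O(T^{-1/2})$.

The fair regret is the ordinary minimax regret plus a price given by a new complexity measure, the *learnable cover number* $\kappa_n$. This is the weighted fractional number of subclasses, each easy to learn with $n$ pulls, needed to cover the class. The main step is a strong converse for adaptive Gaussian experiments: at every success level, however small, no algorithm does much better than guessing an easy subclass and learning within it.

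One algorithm attains the bound for all $q>0$ at once. It also has near-minimax average regret, and it gives every individual round a near-optimal guarantee. For dose finding with a power-law response we obtain a closed-form rate, in which the threshold on $q$ for fairness to be costly can be any number in $(0,1]$.

## 1 Introduction

In a structured bandit, a learner knows a class $\mathcal F$ of functions on the arms $[k]$, one of which is the true mean-reward function $f$. In round $t\in[T]$ it pulls an arm $I_t$ and observes $f(I_t)$ plus independent noise. The noise model is either standard Gaussian or arbitrary centered $1$-sub-Gaussian. Fix one of the two; our results hold for both.

Write $\mu_\star=\max_a f(a)$, and let $m_t=\mathbb E[f(I_t)]$ be the ex-ante reward of the individual served in round $t$. The $p$-mean regret is
$$R_{T,p}=\mu_\star-\Big(\frac1T\sum_{t=1}^T m_t^{\,p}\Big)^{1/p},$$
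where a negative-power mean is zero if some $m_t$ is zero. Let $\mathfrak R_{T,p}(\mathcal F)$ be its minimax value over the instances with means in $\mathcal F$. The case $p=1$ is average regret. We study $p=-q<0$, where a few badly served rounds can dominate the objective.

**Assumption 1.1 (Non-negative means).** The class $\mathcal F\subset[0,1]^k$ is finite, and each member has a positive maximum.

Throughout, $H=\lceil\log_2(8|\mathcal F|)\rceil$ and $L=\lceil\log_2(4T)\rceil$. Our general bounds have no dependence on $k$. Section 7.2 treats infinite classes.

### 1.1 Prior Work and Gaps

Barman et al. [BKMS23] introduced Nash regret, the limit $p\to0$. General $p$ was studied in [KJBT25, SPR25]. For unrelated arms, Sarkar, Dutta and Ray Chowdhury [SDR26] established the rate $\sqrt{k^{\max(1,q)}/T}$ up to logarithms. Their lower bound rests on an information-cost inequality, which they propose as a tool for other bandit models. For linear bandits, [SPB23, SPR26] give upper bounds.

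For average regret there is a general theory, built on the decision-estimation coefficient (DEC) [FKQR21, FGH23, GR23]. Its lower bounds show that a learner fails with constant probability. Negative-power welfare needs much finer information, because success probabilities $k^{-1/2}$ and $k^{-1}$ lead to polynomially different penalties. The fractional covering number [CFH+24] and the maximin volume [HW25] do measure small success probabilities, but only for a learner with no data. This leaves the following question.

> *Given an arbitrary class of reward functions, which property of the class determines its price of fairness, and how should a fair learner explore it?*

### 1.2 Our Contributions

Call $u_f(a)=f(a)/\max_b f(b)$ the *share* of arm $a$ under $f$. For a prior $\rho$ on $\mathcal F$, put
$$\operatorname{val}(\rho)=\max_a\mathbb E_{f\sim\rho}\,u_f(a).$$
Say that $\rho$ is *$n$-flat* if $\operatorname{Var}_{f\sim\rho}f(a)\le1/n$ for every arm $a$. For a nonempty $\mathcal G\subseteq\mathcal F$, define
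$$s_n(\mathcal G)=\min\{\operatorname{val}(\rho):\rho\text{ is an $n$-flat prior on }\mathcal G\}.$$
Thus $s_n(\mathcal G)$ is large when every prior on $\mathcal G$ offers either an informative arm or a good arm. The *learnable cover number* of $\mathcal F'\subseteq\mathcal F$ is
$$\kappa_n(\mathcal F')=\min\Big\{\sum_{\mathcal G\subseteq\mathcal F'}w_{\mathcal G}\ :\ w\ge0,\ \ \sum_{\mathcal G\ni f}w_{\mathcal G}\,s_n(\mathcal G)\ge1\ \text{ for all }f\in\mathcal F'\Big\}.$$
This definition involves only means and variances under priors, with no reference to algorithms.

For $\mu\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal F_\mu=\{f\in\mathcal F:\mu/2<\max f\le\mu\}$. Define the *price*
$$\mathfrak P_{T,q}(\mathcal F)=\max\ \mu\cdot\min\Big\{1,\frac{n\,\kappa_n(\mathcal F_\mu)^q}{T}\Big\}.$$
The maximum is over nonempty $\mathcal F_\mu$ and $n\in[T]$ with $\kappa_n(\mathcal F_\mu)>2$. It is zero if there is no such pair.

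**1. A characterization for every finite class.**

**Theorem 1.2 (Minimax fair regret).** For every $\mathcal F$, $T\ge1$ and $q>0$,
$$\max\Big\{\mathfrak R_{T,1},\ \frac{c_q}{H^{6+q}}\,\mathfrak P_{T,q}\Big\}\ \le\ \mathfrak R_{T,-q}\ \le\ C_qL^{2+q}\Big(\mathfrak R_{T,1}+H\,\mathfrak P_{T,q}+\frac1{\sqrt T}\Big),$$
where $c_q,C_q>0$ depend only on $q$. One algorithm, which does not take $q$ as input, attains the upper bound for all $q$.

**2. Optimality in every round.** The same algorithm serves each individual nearly as well, in the worst case, as an algorithm designed for that individual alone.

**Theorem 1.3 (The optimal learning curve).**

(a) For every algorithm, round $t$ and nonempty $\mathcal F_\mu$, some $f\in\mathcal F_\mu$ with Gaussian noise has
$$\frac{m_t}{\mu_\star}\le\frac{37H}{\kappa_{256H^6t}(\mathcal F_\mu)}.$$

(b) The algorithm of Theorem 1.2 has average regret $O(L\,\mathfrak R_{T,1}+L^{3/2}/\sqrt T)$. For all $\mu$, all $f\in\mathcal F_\mu$ with $\mu_\star\ge1/T$, and all $t\le T$, it satisfies
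$$\frac{m_t}{\mu_\star}\ge\frac1{16L\,\kappa_{\lceil t/(288LH)\rceil}(\mathcal F_\mu)}.$$

**3. Explicit rates for dose finding.** Suppose the response decays as a power of the distance from an unknown best dose. For $\beta>0$, let
$$\mathcal D_\beta=\big\{a\mapsto\mu(1+|a-i|)^{-\beta}\ :\ i\in[k],\ \mu\in\mathcal S\big\},\qquad\mathcal S=\{1,\tfrac12,\dots,2^{1-L}\}.$$

**Theorem 1.4 (Dose finding).** Fix $\beta,q>0$. Put $\alpha=\min(\beta,1)$, $\gamma=\min(2\beta,1)$ and $\chi=\gamma+\alpha(q-\gamma)_+$. For $k\ge k_0(\beta)$ and $T\ge k^\chi$,
$$\mathfrak R_{T,-q}(\mathcal D_\beta)=\widetilde\Theta_{\beta,q}\big(\sqrt{k^\chi/T}\big).$$

**Comparison with Prior Work.** The table lists the exponent of $k$ in the rate $\sqrt{k^\chi/T}$. The law found in [SDR26] persists for sharply peaked responses and changes for broad ones.

| Class | Exponent $\chi$ | Fairness is free, up to logarithms, when |
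|---|---|---|
| Unrelated arms [SDR26] | $\max(1,q)$ | $q\le1$ |
| $\mathcal D_\beta$, $\beta\ge1$ | $\max(1,q)$ | $q\le1$ |
| $\mathcal D_\beta$, $\frac12\le\beta\le1$ | $1+\beta(q-1)_+$ | $q\le1$ |
| $\mathcal D_\beta$, $\beta\le\frac12$ | $2\beta+\beta(q-2\beta)_+$ | $q\le2\beta$ |

Our results are statistical, and we make no claim of computational efficiency. As in the DEC theory, the gap depends on $\log|\mathcal F|$. In particular, the theorems do not settle the exponent of the dimension for general linear bandits.

### 1.3 Related Work: Complexity Measures and Stable Simulation

The quantity $s_n$ is a multiplicative, Bayesian analogue of the constrained DEC [FGH23]. Lemma 5.1 is an instance of the estimation-to-decisions method [FKQR21]. Also, $\kappa_1$ is a share-weighted fractional covering number [CFH+24, HW25]. The measure $\kappa_n$ joins these two notions.

From [SDR26] we take the inverse penalty, the randomized two-round blocks and the use of a certified anchor. Our lower bound uses ball carving with exponential radii [Bar96], applied to distances that grow over time, as in dynamic graph decompositions [CZ20]. Answering queries from a set of surviving hypotheses recalls the median mechanism [RR10]. Stabilizing an algorithm through shared randomness recalls replicability [ILPS22].

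## 2 Technical Overview

### 2.1 Lower Bound

Suppose an algorithm succeeds with a small probability $\theta$. Without noise, we could fix its random seed and obtain a set of models, of prior mass $\theta$, on which it always succeeds. That set would be an easy subclass. With noise this argument fails, since success may come from lucky observations on every model.

We replace the noise by randomness that can be fixed in advance. We run the algorithm on all models together. Models are kept in cells of small diameter, and all members of a cell receive the same simulated observation. When a new query makes a cell too wide, we carve off a ball of random radius containing at most half of the cell.

Each model is carved off at most $\log_2|\mathcal F|$ times. It is therefore likely to stay away from every boundary, *even conditionally on the algorithm's success*. Its simulated observations are also within a constant likelihood ratio of real ones, outside a negligible event. Both losses are multiplicative, so small success probabilities survive. Finally, the models that succeed and avoid all boundaries form an easy subclass.

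### 2.2 The Algorithm

The definition of $\kappa_n$ suggests a strategy: draw a subclass from an optimal cover, and learn as if it contained the truth. We do this for doubling budgets. Each exploratory pull is paired with a pull of an arm recommended by the previous budget. For unrelated arms, the guess amounts to choosing a small random set of arms to study first, which is the role of the random ranking in [SDR26].

### 2.3 Upper Bound

After certifying an anchor, we switch to an algorithm with near-minimax average regret. That algorithm may have a few very poor rounds. Starting it after a random delay spreads their cost over many individuals, and keeps every ex-ante reward above a constant fraction of $\mu_\star$.

**Paper Organization.** Section 3 records two elementary facts. Section 4 proves the lower bounds. Sections 5 and 6 present and analyze the algorithm. Section 7 gives the applications.

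## 3 Preliminaries

### 3.1 The $p$-Mean Regret

Following [SDR26], let $A_T=\sum_{t\le T}[(\mu_\star/m_t)^q-1]\in[0,\infty]$.

**Lemma 3.1.** We have $(1-2^{-1/q})\,\mu_\star\min\{1,A_T/T\}\le R_{T,-q}\le\mu_\star A_T/(qT)$.

*Proof.* We have $R_{T,-q}=\mu_\star\phi(A_T/T)$ with $\phi(z)=1-(1+z)^{-1/q}$. This function is increasing and concave, with $\phi(0)=0$ and $\phi'(0)=1/q$. ∎

### 3.2 Covers and Selectors

**Lemma 3.2.** The number $\kappa_n(\mathcal F')$ is non-increasing in $n$ and at most $1/s_n(\mathcal F')$. Moreover,
$$\frac1{\kappa_n(\mathcal F')}=\min_{\pi}\max_{\mathcal G\subseteq\mathcal F'}\pi(\mathcal G)\,s_n(\mathcal G),$$
where $\pi$ ranges over priors on $\mathcal F'$.

*Proof.* Increasing $n$ shrinks the set of flat priors, so $s_n$ cannot decrease. Covering by $\mathcal F'$ alone gives the second claim. Normalizing $w$ shows that $1/\kappa_n$ is the value of the finite game with payoff $s_n(\mathcal G)\mathbf 1\{f\in\mathcal G\}$. The minimax theorem gives the formula. ∎

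A *selector* is a randomized procedure that makes some adaptive pulls and then names an arm $\hat a$. Its *share* on an instance with means $f$ is $\mathbb E\,u_f(\hat a)$. Round $t$ of any bandit algorithm is a selector with $t-1$ pulls and share $m_t/\mu_\star$.

## 4 Our Lower Bound and Proof

All noise in this section is standard Gaussian.

**Theorem 4.1 (Strong converse).** Let $\pi$ be a prior on $\mathcal F'\subseteq\mathcal F$. Let $n\ge1$, $N=256H^6n$ and
$$\theta=\max_{\mathcal G\subseteq\mathcal F'}\pi(\mathcal G)\,s_N(\mathcal G).$$
Every selector with at most $n$ pulls has $\pi$-average share at most $37H\theta$.

### 4.1 Simulating All Models Together

Fix a selector, padded to make exactly $n$ pulls, and let $v_f$ be its share on $f$. Given its seed $\omega$, it is a deterministic function of its observations. Put
$$M=|\mathcal F'|,\qquad\varepsilon=\frac1H,\qquad\lambda=2H^2,\qquad\eta=\frac1{16H^3}.$$
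Then $N=n/\eta^2$ and $2^H\ge8M$.

Draw $\omega$ once, and build a random tree. A non-leaf node holds a nonempty cell $C\subseteq\mathcal F'$, observations $y_1,\dots,y_{t-1}$, and the arms $a_1,\dots,a_t$ that the selector requests on these observations. The root has $C=\mathcal F'$ and $t=1$. At the node, define the pseudometric
$$d_t(f,h)=\Big(\sum_{i\le t}(f(a_i)-h(a_i))^2\Big)^{1/2}.$$
There are two kinds of step, each using fresh randomness.

* **Split.** Suppose $C$ has $d_t$-diameter greater than $\varepsilon$. Then two of its members have disjoint closed balls of radius $\varepsilon/2$. Hence some $c\in C$ has at most half of $C$ in its ball; take the first such $c$ in a fixed order. Draw an exponential variable $E$ of rate $\lambda$, and put $r=\min(E,\varepsilon/2)$. The *inner* child has cell $\{f\in C:d_t(f,c)\le r\}$, and the *outer* child has the rest of $C$. Both cells are nonempty, and both keep the current history.

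* **Observe.** Otherwise, draw $y_t\sim\mathcal N(\bar f_C(a_t),1)$, where $\bar f_C$ is the unweighted average of $C$. The single child has cell $C$ and the extended history. If $t=n$, this child is a leaf, labelled by the arm that the selector names.

Each $f$ follows one path from the root to a leaf, whose label we call $b_f$. The path has fewer than $M$ splits, and it enters an inner child at most $\log_2M$ times. Call $f$ *secure* if $|d_t(f,c)-r|>\eta$ at every split on its path.

**Lemma 4.2 (Secure models form easy subclasses).** In every realization of the tree and for every $x\in(0,1]$, the set
$$\mathcal G_x=\{f:\ f\text{ is secure and }u_f(b_f)\ge x\}$$
is empty or satisfies $s_N(\mathcal G_x)\ge x/2$.

*Proof.* Let $\rho$ be an $N$-flat prior on $\mathcal G_x$. Walk down from the root, choosing at each split a child of largest $\rho$-mass. This fixes a leaf and arms $a_1,\dots,a_n$. The leaf and the abandoned children partition $\mathcal F'$, and each abandoned child has mass at most $1/2$.

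Two secure models in different parts were separated by a split on this walk. At that split, one was at distance less than $r-\eta$ from $c$, and the other at distance more than $r+\eta$. Since $d_n\ge d_t$, their $d_n$-distance exceeds $2\eta$.

Suppose the leaf also had mass at most $1/2$. Independent draws $f,h\sim\rho$ would then lie in different parts with probability at least $1/2$. This would give
$$2\eta^2<\mathbb E\,d_n(f,h)^2=2\sum_{t\le n}\operatorname{Var}_\rho f(a_t)\le\frac{2n}N=2\eta^2,$$
a contradiction. So the leaf has mass greater than $1/2$, and its label shows that $\operatorname{val}(\rho)\ge x/2$. ∎

**Lemma 4.3 (The simulation has small drift).** Fix $f$, and let $C_1\supseteq\dots\supseteq C_n$ be the cells at the observation steps on its path. Put $\delta_t=f(a_t)-\bar f_{C_t}(a_t)$. Then $\sum_t\delta_t^2\le1/H$, whatever the radii and observations are.

*Proof.* For $h\in C_1$, let $t(h)$ be the last $t$ with $h\in C_t$. Both $f$ and $h$ lie in $C_{t(h)}$, so $d_{t(h)}(f,h)\le\varepsilon$. By Jensen's inequality,
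$$\sum_t\delta_t^2\le\sum_{h\in C_1}\sum_{t\le t(h)}\frac{(f(a_t)-h(a_t))^2}{|C_t|}\le\sum_{h\in C_1}\frac{\varepsilon^2}{|C_{t(h)}|}.$$
List $C_1$ in order of non-increasing $t(h)$. The $i$-th model has $|C_{t(h)}|\ge i$. The sum is therefore at most $\varepsilon^2(1+\ln M)\le1/H$. ∎

**Lemma 4.4 (Rare successes survive).** For every $f\in\mathcal F'$,
$$\mathbb E\big[u_f(b_f)\,\mathbf 1\{f\text{ is secure}\}\big]\ge\frac{v_f}{18}-\frac1{576M^2}.$$

*Proof.* The path of $f$ is determined by $\omega$, the observations $y_1,\dots,y_n$ along it, and independent exponentials $E_1,\dots,E_M$, of which the $i$-th is used at its $i$-th split. Let $\mathbb Q$ be the law of these variables in the tree. Let $\mathbb P$ be the law obtained by drawing $y_t\sim\mathcal N(f(a_t),1)$ instead.

Under $\mathbb P$, the pair $(\omega,y)$ is a real run of the selector on $f$. It is independent of $E_1,\dots,E_M$, because neither the requested arms nor the observations now depend on the cells.

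*Step 1: security under $\mathbb P$.* Condition on $(\omega,y)$. Let $J$ count the indices $i\le M$ with $E_i>\varepsilon/2$. Then $\mathbb EJ=Me^{-H}\le1/8$.

The variables $E_1,\dots,E_{i-1}$ determine whether an $i$-th split occurs and, if so, the distance $D_i=d_t(f,c)$ at that split. Conditionally on them,
$$\mathbb P(|E_i-D_i|\le\eta)\le e^{-\lambda D_i}\big(e^{\lambda\eta}-e^{-\lambda\eta}\big)\le3\lambda\eta\,\mathbb P(E_i\ge D_i).$$
If $E_i\ge D_i$, then either $f$ enters the inner child or $E_i>\varepsilon/2$. So this event occurs at most $\log_2M+J$ times.

The model $f$ is secure if $J=0$ and no split has $|E_i-D_i|\le\eta$. Since $\lambda\eta=1/(8H)$,
$$\mathbb P(f\text{ is not secure}\mid\omega,y)\le\tfrac18+3\lambda\eta\big(\log_2M+\tfrac18\big)\le\tfrac12.$$
The label $b_f$ is a function of $(\omega,y)$. Hence $Z=u_f(b_f)\mathbf 1\{f\text{ is secure}\}$ satisfies $\mathbb E_{\mathbb P}Z\ge v_f/2$.

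*Step 2: change of measure.* With $\xi_t=y_t-f(a_t)$,
$$\Lambda=\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\sum_t\delta_t\xi_t+\frac12\sum_t\delta_t^2\Big).$$
Each $\delta_t$ is determined by $\omega$, the exponentials and $y_1,\dots,y_{t-1}$. Given these, $\xi_t$ is standard Gaussian under $\mathbb P$. Lemma 4.3 and the exponential martingale bound give
$$\mathbb P\Big(\sum_t\delta_t\xi_t>2\Big)\le e^{-2H}\le(8M)^{-2}.$$
Outside this event, $\Lambda\le e^{2+1/6}<9$, because $H\ge3$. Since $0\le Z\le1$,
$$\mathbb E_{\mathbb Q}Z=\mathbb E_{\mathbb P}[Z/\Lambda]\ge\tfrac19\big(v_f/2-(8M)^{-2}\big).\qquad∎$$

**Proof of Theorem 4.1.** A singleton has $s_N=1$, so $\theta\ge1/M$. By Lemma 4.2, every realization satisfies $\pi(\mathcal G_x)\le2\theta/x$. Therefore
$$\sum_f\pi(f)\,u_f(b_f)\mathbf 1\{f\text{ is secure}\}=\int_0^1\pi(\mathcal G_x)\,dx\le\int_0^1\min\{1,2\theta/x\}\,dx\le2H\theta,$$
where the last step uses $1+\ln(1/\theta)\le H$. Taking expectations and applying Lemma 4.4 gives
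$$\sum_f\pi(f)v_f\le36H\theta+\frac1{32M^2}\le37H\theta.\qquad∎$$

Theorem 1.3(a) follows by taking $n=t$ and the optimal prior in Lemma 3.2.

### 4.2 From Shares to Regret

**Lemma 4.5.** Let $n'\le T$ and $0<v\le3/4$. Suppose that under some prior on $\mathcal F_\mu$, every selector with fewer than $n'$ pulls has average share at most $v$. Then
$$\mathfrak R_{T,-q}\ge c_q\,\mu\min\{1,n'v^{-q}/T\}.$$

*Proof.* Fix an algorithm. For each $t\le n'$, Jensen's inequality shows that the prior average of $(\mu_\star/m_t)^q$ is at least $v^{-q}$. All terms of $A_T$ are non-negative. Hence some $f\in\mathcal F_\mu$ has
$$A_T\ge n'(v^{-q}-1)\ge(1-(3/4)^q)\,n'v^{-q}.$$
Apply Lemma 3.1, using $\mu_\star>\mu/2$. ∎

**Proof of the lower bound in Theorem 1.2.** Monotonicity of power means gives $\mathfrak R_{T,-q}\ge\mathfrak R_{T,1}$.

Now fix $\mu$ and $n\le T$ with $\kappa=\kappa_n(\mathcal F_\mu)>2$. By Lemma 3.2, there is an $n$-flat prior $\rho$ on $\mathcal F_\mu$ with $\operatorname{val}(\rho)\le1/\kappa$.

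*Case 1: $\kappa\ge74H$.* Take $n'=\lceil n/(512H^6)\rceil$ and $v=37H/\kappa\le1/2$. If $n'=1$, the prior $\rho$ meets the hypothesis of Lemma 4.5. Otherwise $256H^6n'\le n$, and Theorem 4.1 with Lemma 3.2 supplies a suitable prior.

*Case 2: $\kappa<74H$.* Take $n'=\lceil n/4\rceil$ and $v=3/4$, and put $g=\mathbb E_\rho f$. For a selector with fewer than $n'$ pulls, let $P_f$ and $P_g$ be the laws of its run. Flatness gives
$$\mathbb E_\rho\,\mathsf{KL}(P_g\|P_f)\le\frac{n'-1}{2n}\le\frac18.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$. The output under $P_g$ does not depend on $f$. So the $\rho$-average share is at most $\operatorname{val}(\rho)+1/4\le3/4$.

In both cases, $n'v^{-q}\ge n\kappa^q/(512H^6(74H)^q)$. Apply Lemma 4.5 and maximize over $\mu$ and $n$. ∎

**Remark.** Theorem 4.1 is false for general observation channels. Consider $k$ models, each rewarding a different single arm. Suppose each observation reveals the model with probability $\zeta$ and is otherwise blank. For $n\zeta\ll1$, the success probability is about $n\zeta+1/k$, although no two models can be reliably distinguished. The theorem says that Gaussian noise offers no comparable luck.

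## 5 Algorithm and Upper Bound

### 5.1 Guessing and Learning

The next lemma allows any utilities $u_f(b)\in[0,1]$, not only shares.

**Lemma 5.1 (Learning an easy subclass).** Suppose every $n$-flat prior $\rho$ on $\mathcal G$ has $\max_b\mathbb E_\rho u_f(b)\ge s>0$. Then some selector with fewer than $12Hn$ pulls has $\mathbb E\,u_f(\hat a)\ge s/2$ for all $f\in\mathcal G$, under any $1$-sub-Gaussian noise.

*Proof.* Fix $g\in[0,1]^k$. Consider a game against $f\in\mathcal G$ with two kinds of move. Pulling $a$ pays $n(f(a)-g(a))^2$, and naming $b$ pays $u_f(b)/s$. Against a flat prior, some naming move earns at least $1$. Against any other prior, some pulling move does. The minimax theorem and the non-negativity of the payoffs give distributions $\sigma_g,\tau_g$ on arms such that
$$n\,\mathbb E_{a\sim\sigma_g}(f(a)-g(a))^2+\frac1s\,\mathbb E_{b\sim\tau_g}u_f(b)\ge1\qquad\text{for all }f\in\mathcal G.\tag{1}$$

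Start with weights $w_1(h)=1$ on $\mathcal G$. In step $t$, let $g_t$ be the $w_t$-weighted average of $\mathcal G$. Pull $a_t\sim\sigma_{g_t}$ and observe $y_t$. With $z_t(h)=h(a_t)-g_t(a_t)$, update
$$w_{t+1}(h)=w_t(h)\exp\Big(\tfrac13z_t(h)\big(y_t-g_t(a_t)\big)-\tfrac16z_t(h)^2\Big).$$

Let $f$ be the truth, and put $x=z_t(h)z_t(f)/3\in[-\frac13,\frac13]$. Given the past and $a_t$, the multiplier has expectation at most
$$e^{x-z_t(h)^2/9}\le e^{x-x^2}\le1+x.$$
Since $\sum_hw_t(h)z_t(h)=0$, the total weight is a supermartingale. For $N=12Hn$, Jensen's inequality now gives
$$\frac16\,\mathbb E\sum_{t\le N}z_t(f)^2=\mathbb E\ln w_{N+1}(f)\le\ln|\mathcal G|\le H.$$

The selector draws $t$ uniformly from $[N]$, performs $t-1$ steps, and names $\hat a\sim\tau_{g_t}$. Averaging (1) yields $\mathbb E\,u_f(\hat a)/s\ge1-6Hn/N=1/2$. ∎

**Corollary 5.2.** For each nonempty $\mathcal F_\mu$ and each $n\ge1$, some selector $\mathsf S_{\mu,n}$ with fewer than $n$ pulls has share at least
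$$v_\mu(n)=\frac1{2\,\kappa_{\lceil n/(24H)\rceil}(\mathcal F_\mu)}$$
on every $f\in\mathcal F_\mu$.

*Proof.* Let $n'=\lceil n/(24H)\rceil$. Draw $\mathcal G$ with probability $w_{\mathcal G}/\kappa_{n'}$ from an optimal cover. If $n'\ge2$, then $12Hn'\le n$, and we run Lemma 5.1 on $\mathcal G$. If $n'=1$, every prior is flat, so the minimax theorem gives share $s_1(\mathcal G)$ on $\mathcal G$ with no pulls. A wrong guess still earns a non-negative share. The total is thus at least
$$\sum_{\mathcal G\ni f}\frac{w_{\mathcal G}\,s_{n'}(\mathcal G)}{2\kappa_{n'}}\ge\frac1{2\kappa_{n'}}.\qquad∎$$

When $\mathcal F_\mu$ is empty, let $\mathsf S_{\mu,n}$ name an arbitrary arm.

### 5.2 The Fair Algorithm

Put $\Gamma=T\,\mathfrak R_{T,1}+3\sqrt{TL}$. Fix a $T$-round base algorithm $\mathsf B$ whose expected cumulative regret is at most $\Gamma$ on every instance. The same bound holds for each prefix of its run.

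> **Algorithm GALA (Guess And Learn with Anchors).**
>
> For each $\mu\in\mathcal S$, let $b_{\mu,0}$ be the output of $\mathsf S_{\mu,1}$, which makes no pulls.
>
> **Phase I: Preparation.** For epochs $j=0,1,2,\dots$:
>
> 1. Schedule $L$ independent runs of $\mathsf B$, each of length $2^j$. For each $\mu\in\mathcal S$, also schedule a fresh run of $\mathsf S_{\mu,2^{j+1}}$, padded to $2^{j+1}$ pulls. Call its output $b_{\mu,j+1}$.
> 2. Execute these $3L2^j$ pulls in two-round blocks. Each block contains one scheduled pull and one auxiliary pull, ordered by a fair coin. The auxiliary pull plays $b_{\mu,j}$ for a uniformly random $\mu\in\mathcal S$, and its reward is ignored.
> 3. Let $B_j$ be the largest average observed reward among the $L$ runs of $\mathsf B$, minus $\sqrt{8L/2^j}$. If $2^jB_j\ge8\Gamma$, go to Phase II. The *anchor* is the empirical distribution of the arms in the maximizing run.
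>
> **Phase II: Exploitation.** Draw $U$ uniformly from $\{0,\dots,2^j-1\}$. Sample from the anchor for $U$ rounds, and then run a fresh copy of $\mathsf B$.
>
> Halt after round $T$, in either phase.

Let $j(t)$ be the epoch that would contain round $t$ if Phase I never ended. Epoch $j$ has $6L2^j$ rounds, so $2^{j(t)}\le t\le12L\,2^{j(t)}$.

**Theorem 5.3 (Guarantees of GALA).** Let $f\in\mathcal F_\mu$ with $\mu_\star\ge1/T$. There is a deterministic $T_0\le768L\Gamma/\mu_\star$ such that:

1. $m_t\ge\mu_\star\,v_\mu(2^{j(t)})/(8L)$ for every $t\le T$;
2. $m_t\ge\mu_\star/16$ for $T_0<t\le T$;
3. $\sum_{T_0<t\le T}(\mu_\star-m_t)\le66\Gamma$.

## 6 Proof of Upper Bound

**Proof of Theorem 5.3.** Note that $\mu\in\mathcal S$. Generate all runs in advance from independent randomness, so that each is defined whether or not it is executed. Let $\mathcal H$ be the $\sigma$-field of the Phase I runs of $\mathsf B$. It determines the stopping epoch and the anchor. It is independent of the selectors, the block randomness and the fresh randomness in Phase II.

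*The good event.* Call the average of $f$ over the arms pulled in a run the *quality* of that run. Let $\mathcal E\in\mathcal H$ be the event that, for every $j$ with $2^j\le T$:

* each run of $\mathsf B$ in epoch $j$ has average observed reward within $\sqrt{8L/2^j}$ of its quality;
* if $2^j\mu_\star\ge8\Gamma$, some such run has quality at least $\mu_\star/2$.

By sub-Gaussian martingale concentration, a given run violates the first condition with probability at most $2e^{-4L}$. By Markov's inequality, when $2^j\mu_\star\ge8\Gamma$, a given run has quality below $\mu_\star/2$ with probability at most $1/4$. There are at most $L$ relevant epochs, so
$$\mathbb P(\mathcal E^c)\le2L^2e^{-4L}+L4^{-L}\le2^{1-L}\le\frac1{2T}.$$

*Stopping.* On $\mathcal E$, the number $B_j$ is at most the quality of the maximizing run, and hence at most $\mu_\star$. Stopping in epoch $j$ therefore requires $2^j\mu_\star\ge8\Gamma$.

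Whenever this inequality holds and $2^j\le T$, we have $2^j\mu_\star^2\ge64\Gamma^2/T\ge512L$. The confidence radius is then at most $\mu_\star/8$, so $B_j\ge\mu_\star/4$. In particular, the anchor has mean reward at least $\mu_\star/4$.

Let $j^*$ be the least $j$ with $2^j\mu_\star\ge32\Gamma$, and put $T_0=12L2^{j^*}$. Then $2^{j^*}\le64\Gamma/\mu_\star$. On $\mathcal E$, Phase I cannot continue beyond epoch $j^*$, so all rounds $T_0<t\le T$ lie in Phase II.

*Phase II.* Condition on $\mathcal H$ within $\mathcal E$, and let $j$ be the stopping epoch. Let $\Delta_i$ be the expected regret of $\mathsf B$ in its $i$-th round. In a fixed round of Phase II, each value of $U$ leads either to the anchor or to a different round of $\mathsf B$. The conditional expected regret of that round is thus at most
$$\tfrac34\mu_\star+2^{-j}\sum_i\Delta_i\le\tfrac34\mu_\star+2^{-j}\Gamma\le\tfrac78\mu_\star.$$
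The total conditional regret of Phase II is at most $2^j\mu_\star+\Gamma\le65\Gamma$. Since $\mathbb P(\mathcal E^c)\le1/(2T)$, claims 2 and 3 follow.

*The reward floor.* Again condition on $\mathcal H$ within $\mathcal E$. If round $t$ lies in Phase I, then with probability $1/(2L)$ it is an auxiliary pull at the correct scale $\mu$. This event is independent of $b_{\mu,j(t)}$, so the conditional reward is at least $\mu_\star v_\mu(2^{j(t)})/(2L)$. If round $t$ lies in Phase II, the conditional reward is at least $\mu_\star/8$.

Since $L\ge2$, both bounds are at least $\mu_\star v_\mu(2^{j(t)})/(4L)$. Claim 1 follows from $\mathbb P(\mathcal E)\ge1/2$ and the non-negativity of the means. ∎

**Proof of Theorem 1.3(b).** The reward floor follows from claim 1, Corollary 5.2 and $2^{j(t)}\ge t/(12L)$. The cumulative regret is at most $T_0\mu_\star+66\Gamma=O(L\Gamma)$ if $\mu_\star\ge1/T$, and at most $1$ otherwise. ∎

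**Proof of the upper bound in Theorem 1.2.** Since $R_{T,-q}\le\mu_\star$, we may assume $\mu_\star\ge1/T$ and $\mu_\star>\mathfrak P_{T,q}$. Let $f\in\mathcal F_\mu$. For $2^j\le T$, put $n_j=\lceil2^j/(24H)\rceil$ and $K_j=\kappa_{n_j}(\mathcal F_\mu)$. Claim 1 gives
$$(\mu_\star/m_t)^q\le(16LK_{j(t)})^q.$$
We divide the terms of $A_T$ into three groups.

*Rounds $t\le T_0$ with $K_{j(t)}>2$.* Since $\mathfrak P_{T,q}<\mu$, the definition of the price gives $n_jK_j^q\le T\mathfrak P_{T,q}/\mu$ whenever $K_j>2$. There are at most $L$ epochs, and epoch $j$ has $6L2^j\le144LHn_j$ rounds. This group contributes at most $144L^2H(16L)^q\,T\mathfrak P_{T,q}/\mu_\star$.

*Rounds $t\le T_0$ with $K_{j(t)}\le2$.* These contribute at most $(32L)^qT_0\le C_qL^{1+q}\Gamma/\mu_\star$.

*Rounds $t>T_0$.* For $x\in[1/16,1]$ we have $x^{-q}-1\le q16^{q+1}(1-x)$. By claims 2 and 3, this group contributes at most $C_q\Gamma/\mu_\star$.

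Lemma 3.1 now gives
$$R_{T,-q}\le C_q\big(L^{2+q}H\,\mathfrak P_{T,q}+L^{1+q}\,\Gamma/T\big).$$
Substituting the value of $\Gamma$ completes the proof. ∎

## 7 Applications

### 7.1 Dose Finding

Here constants may depend on $\beta$ and $q$. Take $\mathcal F=\mathcal D_\beta$ and $\mu\in\mathcal S$, and identify each member of $\mathcal F_\mu$ with its peak $i\in[k]$. Write $\psi(z)=(1+z)^{-\beta}$, $x=n\mu^2$ and $h=2(1+\ln k)$.

**Lemma 7.1.** There is a constant $C_0$ such that, if $x\ge C_0\ell^\gamma$, every $n$-flat prior on $\ell$ consecutive peaks has an atom of mass at least $1/2$.

*Proof.* Suppose a prior has no such atom, and let $V$ be the largest variance of an arm's mean. Draw peaks $X_1,X_2,X_3$ independently. Then $\mathbb P(X_1\ne X_2)\ge1/2$.

Two distinct models differ by at least $\mu(1-2^{-\beta})$ at either peak. Summing the variances over the $\ell$ arms gives $V\ge c\mu^2/\ell$.

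For a second bound, take three points in the interval, not all equal. Label them so that the first is an endpoint, the second is the middle point, and their distance $z$ is the smaller of the two gaps. The third point is at distance $z'\ge\max(2z,1)$ from the first. Thus $(1+z')/(1+z)\ge3/2$, and
$$\psi(z)-\psi(z')\ge\big(1-(2/3)^\beta\big)\ell^{-\beta}.$$
By exchangeability, $(X_1,X_2,X_3)$ has such a labelling with probability at least $1/12$. Hence
$$2V\ge\mu^2\,\mathbb E\big(\psi(|X_1-X_2|)-\psi(|X_1-X_3|)\big)^2\ge c\mu^2\ell^{-2\beta}.$$
Together, the two bounds give $V\ge c'\mu^2\ell^{-\gamma}$, which exceeds $1/n$ for large $C_0$. ∎

**Lemma 7.2.** We have
$$\min\Big\{\frac{k^\alpha}h,\ \frac k{(hx)^{1/\gamma}}\Big\}\le\kappa_n(\mathcal F_\mu)\le C\min\Big\{k^\alpha,\ 1+\frac k{x^{1/\gamma}}\Big\}.$$
Moreover, $\kappa_n(\mathcal F_\mu)\le2$ when $x\ge C_0k^\gamma$.

*Proof.* A uniformly random arm has share at least $\max(k^{-\beta},1/k)=k^{-\alpha}$, so $\kappa_n\le k^\alpha$. By Lemma 7.1, intervals of length at most $\max\{1,\lfloor(x/C_0)^{1/\gamma}\rfloor\}$ have $s_n\ge1/2$. Covering $[k]$ by such intervals, each with weight $2$, gives the other upper bounds.

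For the lower bound, take $\pi$ uniform in Lemma 3.2. Let $\mathcal G$ be any set of $\ell$ peaks, and let $\rho$ be uniform on it. At most two peaks lie at each distance from an arm. Therefore
$$\operatorname{val}(\rho)\le\frac2\ell\sum_{j\le\ell}j^{-\beta}\le h\ell^{-\alpha},\qquad\operatorname{Var}_\rho f(a)\le\frac{2\mu^2}\ell\sum_{j\le\ell}j^{-2\beta}\le h\mu^2\ell^{-\gamma}.$$
If $\ell^\gamma\ge hx$, then $\rho$ is $n$-flat, and $\pi(\mathcal G)s_n(\mathcal G)\le h\ell^{1-\alpha}/k\le hk^{-\alpha}$. Otherwise $\pi(\mathcal G)\le(hx)^{1/\gamma}/k$. ∎

**Proof of Theorem 1.4.** *Upper bound on the price.* Only $x<C_0k^\gamma$ contributes. On this range, the function $x\min\{k^\alpha,kx^{-1/\gamma}\}^q$ is largest either at $x_0=k^{\gamma(1-\alpha)}$ or at the right endpoint. Its maximum is $O(k^\chi)$. Hence
$$\mathfrak P_{T,q}\le\max_\mu\min\{\mu,\ Ck^\chi/(\mu T)\}=O\big(\sqrt{k^\chi/T}\big).$$

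*Lower bound on the price.* Choose $\mu\in\mathcal S$ between $\sqrt{k^\chi/T}$ and twice that value. Take
$$n=\lfloor x_0/\mu^2\rfloor\ \text{ if }q\ge\gamma,\qquad n=\lfloor(k/3)^\gamma/(h\mu^2)\rfloor\ \text{ if }q<\gamma.$$
For $k\ge k_0(\beta)$, we have $1\le n\le T$. Lemma 7.2 gives $\kappa_n>2$ and $n\kappa_n^q=\widetilde\Omega(T)$. Thus $\mathfrak P_{T,q}=\widetilde\Omega(\sqrt{k^\chi/T})$.

*Average regret.* Put $\Delta=\min\{\frac12,1-2^{-\beta}\}$, and process $\mu=1,\frac12,\dots$ in order. Apply Lemma 5.1 to $\mathcal F_\mu$, with the indicator of the peak as the utility. By Lemma 7.1, the resulting selector uses $\widetilde O(k^\gamma/\mu^2)$ pulls and names the peak with probability at least $1/4$ when $\mu=\mu_\star$.

Repeat this selector $4L$ times. Estimate each named arm to accuracy $\Delta\mu/4$, using $O(L/\mu^2)$ fresh pulls. Commit to an arm if its estimate is at least $(1-\Delta/2)\mu$.

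With probability at least $1-1/T$, no arm passes while $\mu\ge2\mu_\star$, and exactly the peak passes at $\mu=\mu_\star$. The average regret is therefore at most
$$\min\{\mu_\star,\ \widetilde O(k^\gamma/(\mu_\star T))\}=\widetilde O\big(\sqrt{k^\gamma/T}\big).$$
Since $\chi\ge\gamma$ and $|\mathcal D_\beta|=kL$, Theorem 1.2 finishes the proof. ∎

**Remark (The whole curve matters).** Let $\beta\le1/2$ and $D=k^{2\beta}$. Up to logarithms, all these classes have $\kappa_1=\sqrt D$, and $\kappa_n$ becomes constant at $n=D/\mu^2$. Their fair regrets, $\sqrt{D^{1+(q-2\beta)_+/2}/T}$, nevertheless differ polynomially as $\beta$ varies. So the no-data covering number and the constant-success sample complexity do not together determine the price of fairness.

### 7.2 Infinite Classes

**Parametric classes.** Under Gaussian noise, an infinite class can be replaced by a finite sup-norm $\epsilon$-net inside it, with $\epsilon=T^{-2-1/q}$. For a fixed algorithm, Pinsker's inequality shows that moving $f$ by $\epsilon$ changes each $m_t$ by at most $2\epsilon\sqrt T$. If $W$ denotes the $(-q)$-mean, its partial derivatives are non-negative and sum to
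$$\frac1T\sum_t(W/m_t)^{q+1}\le\max_t\frac W{m_t}\le T^{1/q}.$$
The minimax regrets of the class and the net thus differ by at most $3/T$. Theorem 1.2, applied to the net, is therefore tight up to polylogarithmic factors and its additive term for every bounded Lipschitz parametric family of fixed dimension.

**Unrelated arms.** The class $[0,1]^k$ has large entropy, but the two halves of the argument apply separately. For the subclass $\{\mu e_i:i\in[k]\}$, the uniform prior on any $\ell\ge n\mu^2$ models is $n$-flat and has value $1/\ell$. So $\kappa_n\ge k/\max(1,n\mu^2)$, and the lower bound applies to this subclass.

In the other direction, the proof of Theorem 5.3 uses only the selectors' guarantees and not the finiteness of the class. A selector that tests $\widetilde\Theta(1+n\mu^2)$ random arms has share $\widetilde\Omega(\min\{1,(1+n\mu^2)/k\})$. This gives $A_T=\widetilde O(\Gamma/\mu_\star+k^{\max(1,q)}/\mu_\star^2)$. The two bounds recover the rate of [SDR26] up to logarithms.
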